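# Optimistic Optimization of Almost Brownian Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimistic optimization sees a Gaussian process only through its canonical metric. For Brownian motion, an optimistic search finds an $\varepsilon$-maximizer with $O(\log^2(1/\varepsilon))$ evaluations. We ask what happens if the canonical metric is Brownian only up to a factor $1+\eta$. The worst-case cost becomes a power of $1/\varepsilon$, and we show that its exponent has exact order $1/\log^2(1/\eta)$. The same holds for every metric $|x-y|^\alpha$ with $0<\alpha<1$, in every dimension. The upper bound is attained by GP-OO, which keeps no posterior. The lower bound holds for all algorithms, including those that know the kernel. We also determine the limit of the exponent for large distortion.

## 1 Introduction

Grosse, Zhang and Hennig [1] optimize a sample $f$ of a Gaussian process (GP) without computing a posterior. Their method, GP-OO, turns the kernel into the canonical metric
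$$d(x,y)=\big(\mathbb E|f(x)-f(y)|^2\big)^{1/2}$$
and runs a tree search guided by cell diameters. It handles $N$ evaluations in time $O(N\log N)$. They observe that some prior information is lost in this translation, especially for strongly coupled models.

The search needs diameters only approximately. It can therefore run unchanged on two processes whose metrics differ by one percent, although their correlations across distant scales may be very different. **Are two such processes about equally hard to optimize?** Their expected maxima differ by at most one percent, by the Sudakov–Fernique inequality, so one might expect the cost of finding the maximum to be stable too.

We show that it is not. Every distortion $1+\eta$ of the Brownian metric leaves room for a process on which all algorithms need polynomially many evaluations. The worst exponent does tend to zero with $\eta$, but only like $1/\log^2(1/\eta)$, and GP-OO attains this order. For large distortion, GP-OO and the best posterior-based method have the same limiting exponent, which we compute.

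Section 3 formalizes the question, Section 4 reviews earlier work, and Section 5 states the results. The Supplement contains the proofs.

## 2 Background

### 2.1 Bayesian Optimization (BO)

Let $f$ be a centered GP with continuous paths on $\mathcal X=[0,1]^m$, and let $f^*=\max f$. An algorithm chooses $x_1,x_2,\dots$ sequentially, possibly at random, and observes $f(x_j)$ without noise. It may know the kernel and use unlimited computation, so every BO method is included. Its simple and cumulative regrets are
$$r_N=\min_{j\le N}\big(f^*-f(x_j)\big),\qquad R_N=\sum_{j\le N}\big(f^*-f(x_j)\big).$$
A final recommendation counts as one evaluation.

### 2.2 Optimistic Optimization (OO)

Repeatedly halving cells along a longest side arranges $\mathcal X$ into a binary tree. GP-OO first evaluates the center of the root. It gives a leaf of depth $h$ and center $x$ the utility $f(x)+b_h$, expands a leaf of largest utility, and evaluates the centers of its two children. The bonus is $b_h=\beta_h^{1/2}\Delta_h$, where $\Delta_h$ bounds the canonical diameter of the cells at depth $h$.

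For confidence $1-\delta$ we use $\beta_h=C_*(1+h+\log(1/\delta))$, with $C_*=C_*(m,\alpha)$ sufficiently large. Unlike the finite-domain choice in [1], this pays for a union bound over the whole tree.

## 3 Connection between Distortion and Difficulty

### 3.1 Distorted canonical metrics

Fix $\alpha\in(0,1]$ and put $\rho(x,y)=|x-y|^\alpha$. The metric space $(\mathcal X,\rho)$ has dimension $D=m/\alpha$. For $\kappa\ge1$, let $\mathcal G(\kappa)$ be the class of centered continuous GPs with
$$\rho\le d\le\kappa\rho .$$
On this class we run GP-OO with $\Delta_h=\kappa(2\sqrt m)^\alpha2^{-h/D}$.

For $\alpha<1$, the members of $\mathcal G(1)$ have the increments of fractional Brownian motion. Brownian motion is the case $m=1$, $\alpha=1/2$. After rescaling, the squared exponential kernel belongs to some $\mathcal G(\kappa)$ with $\alpha=1$. So does each Matérn kernel of smoothness $\nu\neq1$, with $\alpha=\min(\nu,1)$.

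Let $z_{\rm OO}(\kappa)$ be the infimum of the $z>0$ with the following property. For every $\delta\in(0,1)$ there is a $C$ such that, for all $f\in\mathcal G(\kappa)$ and all $N$, GP-OO satisfies
$$\mathbb P\big(r_N\le CN^{-1/z}\big)\ge1-\delta .$$
Accuracy $\varepsilon$ then costs $O(\varepsilon^{-z})$ evaluations. Define $z_{\rm BO}(\kappa)$ in the same way, but allow any algorithm, chosen separately for each kernel, $N$ and $\delta$. Clearly $z_{\rm BO}\le z_{\rm OO}$.

We call a process **$z$-hard** if there is a $p>0$ such that, for infinitely many $N$, every algorithm has $\mathbb P(r_N>N^{-1/z})\ge p$. If $\mathcal G(\kappa)$ contains a $z$-hard process, then $z_{\rm BO}(\kappa)\ge z$.

### 3.2 Near-optimal sets

Let $S_b=\{x:f(x)\ge f^*-b\}$, and let $\mathcal N(b)$ be the least number of $\rho$-balls of radius $b$ that cover $S_b$. We say that $\mathcal G(\kappa)$ has **near-optimality exponent at most $z$** if for every $\delta>0$ there is a $C$ such that each of its members satisfies
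$$\mathbb P\big(\mathcal N(b)\le Cb^{-z}\text{ for all }0<b\le1\big)\ge1-\delta. \tag{1}$$
This is a uniform version of the near-optimality dimension of [2].

It suffices to verify (1) along a geometric sequence of values of $b$, with failure probabilities bounded by one summable sequence. Indeed, $\mathcal N(b)\le C(b'/b)^D\mathcal N(b')$ for $b\le b'$, and finitely many scales can be absorbed into $C$.

## 4 Related Work

**Work on specific priors.** For Brownian motion, Calvin, Hefter and Herzwurm [3] obtain errors that decay faster than every power of $N$. Grill, Valko and Munos [4] need $O(\log^2(1/\varepsilon))$ expected evaluations. Both analyses use exact distributional properties of Brownian motion. For smooth kernels, de Freitas, Smola and Zoghi [5] obtain nearly exponential convergence using the posterior, and Zheng [6] bounds the expected number of near-optimal grid cells.

**Work based on the canonical metric.** Shekhar and Javidi [7] express regret through the random near-optimality dimension. Grosse et al. [1] assume the worst case of a uniformly growing tree, which corresponds to the exponent $D$. The closest general result is Ota's inequality [8], by which $S_b$ has canonical diameter of order at most $\sqrt b$. It implies the exponent $D/2$ on $\mathcal G(\kappa)$, but this exponent does not improve as $\kappa\to1$.

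Near-ties are studied by Belloni, Fang and Shen [9] for two Gaussian maxima, and by Shen [10] for several coordinates. Our tie estimate is of the same kind. Its new feature is that it can be summed over a random tree and then iterated.

**Work on embeddings and convex geometry.** Finite-dimensional embeddings of $|x-y|^\alpha$ are due to Assouad [11], and almost isometric ones to Kahane [12] and Talagrand [13]. We modify their idea of reusing coordinates across scales so that a Cantor set is mapped into a line. For large distortion we use Klee's extension trick, as in [14]. Lemma 4 is inspired by the volume relations between caps and polar caps of convex bodies [15].

## 5 Regret

Our main result determines the effect of a small distortion.

**Proposition 1.** *Let $0<\alpha<1$. There are $c,C>0$, depending only on $m$ and $\alpha$, such that for all $0<\eta\le1/2$,*
$$\frac{c}{\log^2(1/\eta)}\le z_{\rm BO}(1+\eta)\le z_{\rm OO}(1+\eta)\le\frac{C}{\log^2(1/\eta)} .$$
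*Moreover, $\mathcal G(1+\eta)$ contains a $c/\log^2(1/\eta)$-hard process.*

In particular, the guarantees of [3, 4] do not extend to any neighborhood of the Brownian metric, whatever algorithm is used.

The square has the following informal explanation. A large near-optimal set requires separated peaks of almost equal height. Such ties can be repeated by reusing one Gaussian variable at many scales. Distortion $1+\eta$ permits this about once in every $\log(1/\eta)$ scales, so a tied set has dimension $\theta\asymp1/\log(1/\eta)$. The ties can be sharpened only at the same rate, so the near-optimal set branches over only a fraction $\theta$ of all scales. The exponent is the product of these two quantities.

For arbitrary distortion, write $\{D\}=D-\lfloor D\rfloor$ and
$$z_*(D)=\frac{\lfloor D\rfloor}{2}+\frac{\{D\}^2}{1+\{D\}} .$$

**Proposition 2.** *For $0<\alpha\le1$ and every $\kappa\geq 1$, one has $z_{\rm OO}(\kappa)\le z_*(D)$. Furthermore,*
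$$\lim_{\kappa\to\infty}z_{\rm BO}(\kappa)=\lim_{\kappa\to\infty}z_{\rm OO}(\kappa)=z_*(D).$$
*If $\alpha=1$, then $z_{\rm BO}(\kappa)=z_{\rm OO}(\kappa)=m/2$ for every $\kappa>1$.*

For integer $D$ the upper bound equals $D/2$ and already follows from [8]. For all other $D$ it is strictly smaller. The last statement shows that Proposition 1 needs $\alpha<1$.

**Proposition 3.** *Let $z$ exceed the upper bound of Proposition 1 or 2 that applies to $\mathcal G(\kappa)$. With probability at least $1-\delta$, GP-OO satisfies*
$$R_N\le C\sum_{j=1}^Nj^{-1/z}\quad\text{for all }N,$$
*where $C=C(m,\alpha,\kappa,z,\delta)$.*

For $\alpha<1$ and sufficiently small distortion, the cumulative regret is therefore bounded, in every dimension. For arbitrary distortion it is bounded when $m<2\alpha$, and is at most $N^{1-2\alpha/m+o(1)}$ otherwise. The bound in [1] is $\tilde O(N^{1-\alpha/m})$. Its proof uses only an upper bound on $d$, whereas ours also uses the lower bound.

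## 6 Conclusion

An almost Brownian metric does not guarantee Brownian search cost. It guarantees a small polynomial exponent, of order $1/\log^2(1/\eta)$, and no use of the posterior improves this order in the worst case.

The hard processes are nonstationary, and their probability $p$ may be very small, although it does not depend on $N$. We do not know whether $p$ can be taken close to one at small distortion, or whether $z_{\rm BO}(\kappa)=z_{\rm OO}(\kappa)$ for every $\kappa$.

## References

[1] J. Grosse, C. Zhang, P. Hennig. Optimistic optimization of Gaussian process samples. arXiv:2209.00895.

[2] R. Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. *NeurIPS*, 2011.

[3] J. Calvin, M. Hefter, A. Herzwurm. Adaptive approximation of the minimum of Brownian motion. arXiv:1601.01276.

[4] J.-B. Grill, M. Valko, R. Munos. Optimistic optimization of a Brownian. *NeurIPS*, 2018.

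[5] N. de Freitas, A. Smola, M. Zoghi. Exponential regret bounds for Gaussian process bandits with deterministic observations. *ICML*, 2012.

[6] Y. Zheng. Posterior-width UCB: nearly tight Bayesian cumulative regret bound via sharp exploration coefficients. arXiv:2612.11358.

[7] S. Shekhar, T. Javidi. Gaussian process bandits with adaptive discretization. *Electron. J. Stat.* 12, 2018.

[8] H. Ota. Sharp bounds for near-maximizers of Gaussian processes. arXiv:2611.16233.

[9] A. Belloni, E. Fang, S. Shen. Anti-concentration inequalities for the difference of maxima of Gaussian random vectors. Preprint, 2024.

[10] S. Shen. Near-optimal clusters in dependent Gaussian vectors. arXiv:2612.44832.

[11] P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France* 111, 1983.

[12] J.-P. Kahane. Hélices et quasi-hélices. In *Mathematical Analysis and Applications, Part B*, 1981.

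[13] M. Talagrand. Approximating a helix in finitely many dimensions. *Ann. Inst. H. Poincaré Probab. Statist.* 28, 1992.

[14] S. Mahabadi, K. Makarychev, Y. Makarychev, I. Razenshteyn. Nonlinear dimension reduction via outer bi-Lipschitz extensions. *STOC*, 2018.

[15] R. Arya, S. Arya, G. da Fonseca, D. Mount. Optimal bound on the combinatorial complexity of approximating polytopes. arXiv:1910.14459.

## Supplement: Theoretical Analysis

### A.1 Background

We use six facts. Standard Gaussian measure is denoted by $\gamma$.

1. **Oscillation.** If $f\in\mathcal G(\kappa)$ and $A\subset\mathcal X$ has $\rho$-diameter at most $b$, then
$$\mathbb P\Big(\sup_{x,y\in A}|f(x)-f(y)|>\kappa b\,(C_{m,\alpha}+u)\Big)\le e^{-u^2/2}\qquad(u\geq 0).$$
This is Dudley's bound combined with Gaussian concentration.

2. **Diameter** [8, Theorem 1.1]. For a centered continuous GP on a compact metric space, $\mathbb E\operatorname{diam}_d(S_b)^2\le8b\,\mathbb E\max f$.

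3. **Concentric balls.** In $\mathbb R^k$, for $0<r\le R\le1$,
$$\gamma(B(y,r))\le e^{1/2}(r/R)^k\,\gamma(B(y,R)).$$
Indeed, $\gamma(B(y,r))$ is proportional to $\int_{|w|\le r}\cosh\langle y,w\rangle\,e^{-|w|^2/2}dw$, and the hyperbolic cosine is nondecreasing along rays.

4. **Barycenters.** Let $L\ge1$, $\gamma(A)\ge e^{-L/2}$ and $v=\mathbb E[g\mid g\in A]$, where $g\sim\gamma$. Then $\gamma(A+v/L)\ge e^{-3/2}\gamma(A)$. Jensen's inequality first gives $e^{|v|^2}\le e^{|v|^2/2}/\gamma(A)$, so $|v|^2\le L$. Now apply it to
$$\gamma(A+v/L)=\int_Ae^{-\langle g,v\rangle/L-|v|^2/(2L^2)}\,d\gamma(g).$$

5. **Separated points.** If $\alpha<1$, the points $x_j$ have Euclidean distances at least $s$, and $\sum a_j=0$, then
$$-\tfrac12\sum_{j,l}a_ja_l|x_j-x_l|^{2\alpha}\ge c_{m,\alpha}\,s^{2\alpha}\sum_ja_j^2 .$$
We recall the standard proof. The left side is a positive constant times $\int|\sum_ja_je^{i\langle x_j,\xi\rangle}|^2|\xi|^{-m-2\alpha}d\xi$. For a nonzero smooth $\phi$ supported in $B(0,1/2)$, we have $|\xi|^{-m-2\alpha}\ge cs^{m+2\alpha}|\hat\phi(s\xi)|^2$. Apply Plancherel's theorem to the disjointly supported functions $\phi((\cdot-x_j)/s)$.

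6. **Extension** (McShane). A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant.

### A.2 Upper bound on the regret

The first lemma is the counting argument of [2].

**Lemma 1.** *Suppose $\mathcal G(\kappa)$ has near-optimality exponent at most $z_0$, and let $z>z_0\geq 0$. With probability at least $1-\delta$, GP-OO satisfies $r_N\le CN^{-1/z}$ and $R_N\le C\sum_{j\le N}j^{-1/z}$ for all $N$. The constant is uniform over the class.*

**Proof of Lemma 1.** By Fact 1 and a union bound, with probability at least $1-\delta/2$ the oscillation of $f$ on every cell of every depth $h$ is at most $b_h$. Assume this event, and the event in (1) at level $\delta/2$.

Some leaf always contains a maximizer and has utility at least $f^*$. The center of an expanded cell of depth $h$ therefore lies in $S_{b_h}$, and its children have regret at most $2b_h$.

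A $\rho$-ball of radius $b_h$ contains at most $C\beta_h^{D/2}$ centers of depth $h$. Hence at most $C\beta_h^{D/2}2^{hz_0/D}$ cells of that depth are expanded. Summing over the depths with $2b_h>\varepsilon$, the entire run contains at most $C\varepsilon^{-z}$ evaluations of regret above $\varepsilon$, for every $\varepsilon\le1$. All regrets are at most $b_0$. Thus the $j$-th largest of the first $N$ regrets is at most $Cj^{-1/z}$. ∎

### A.3 Near-optimal sets at small distortion

Here $\alpha<1$, $f\in\mathcal G(1+\eta)$, and $\Gamma\ge2$ is an integer with
$$\eta\le c_0\Gamma^{-m-2}, \tag{2}$$
where $c_0=c_0(m,\alpha)\le1$ is small. Constants in this subsection depend only on $m$ and $\alpha$, unless they carry the subscript $\Gamma$.

Cubes of level $i$ are the closed grid cubes of side $\Gamma^{-i}$ in $\mathcal X$. Put $\lambda_i=\Gamma^{-\alpha i}$ and $M(I)=\max_If$. Fix a depth $n\ge1$.

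The random tree $\mathcal T(\sigma)$ starts with $\mathcal X$. Whenever it contains a cube $I$ of level $i<n$, it retains the children $J$ with
$$M(J)\ge M(I)-\sigma\lambda_i .$$
We write $|\mathcal T(\sigma)|$ for its total number of cubes.

An integer $\nu\ge2$, depending only on $\Gamma,m,\alpha$, will be chosen below. For $k\geq 1$, a cube $I$ of level $i$ carries a **$(k,\sigma)$-tie** if there are cubes $J_0,\dots,J_k$ of level $i+\nu$ such that:

- each $J_j$ is at $\ell_\infty$-distance at most $\Gamma^{-i}$ from $I$;
- their centers are pairwise at least $\Gamma^{-i-1}/2$ apart;
- the values $M(J_j)$ differ pairwise by at most $\sigma\lambda_i$.

By a volume bound, a tie requires $k+1\le C_1\Gamma^m$, where $C_1\ge1$.

**Lemma 2.** *For $0<\sigma'\le\sigma\le1$ and $P\ge1$,*
$$\mathbb P\big(|\mathcal T(\sigma)|\le P\text{ and some }I\in\mathcal T(\sigma')\text{ carries a }(k,\sigma')\text{-tie}\big)\le C_\Gamma P\,(\sigma'/\sigma)^k .$$

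The union bound thus costs only the size of the random tree.

**Proof of Lemma 2.** Since $k\le C_1\Gamma^m$, we may assume that $\sigma'/\sigma$ is smaller than any prescribed constant depending on $\Gamma$. Fix $I$ of level $i$ and cubes $J_0,\dots,J_k$ satisfying the first two conditions, with centers $x_j$.

*Step 1: the increments are nondegenerate.* For these centers, $0\le d^2-\rho^2\le C\eta\lambda_i^2$. If $\sum a_j=0$, Fact 5 gives
$$\operatorname{Var}\sum_ja_jf(x_j)=-\tfrac12\sum_{j,l}a_ja_l\,d(x_j,x_l)^2\ge(c\Gamma^{-2\alpha}-C\eta\Gamma^m)\lambda_i^2\sum_ja_j^2 .$$
By (2), the bracket is at least $c\Gamma^{-2\alpha}/2$.

Let $Z\in\mathbb R^k$ list an orthonormal basis of the span of the variables $f(x_j)-f(x_0)$. Put $\phi(x)=\mathbb E[Zf(x)]$. Then
$$f=f_\perp+\langle Z,\phi\rangle,$$
where $f_\perp$ is independent of $Z$ and $|\phi(x)-\phi(y)|\le d(x,y)$. The Gram matrix of the $k$ vectors $\phi(x_j)-\phi(x_0)\in\mathbb R^k$ is the covariance matrix of the increments. Hence
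$$\max_j|\langle w,\phi(x_j)-\phi(x_0)\rangle|\ge c_\Gamma\lambda_i|w|\qquad(w\in\mathbb R^k), \tag{3}$$
with $c_\Gamma$ independent of $\nu$. Choose $\nu$ so that cubes of level $i+\nu$ have $d$-diameter at most $c_\Gamma\lambda_i/4$.

*Step 2: a tie confines $Z$.* Condition on $f_\perp$. Adding $w$ to $Z$ changes $M(J_j)$ by $\langle w,\phi(x_j)\rangle$, up to an error of at most $c_\Gamma\lambda_i|w|/4$. If the chosen cubes form a $(k,\sigma')$-tie at both $Z$ and $Z+w$, then (3) gives
$$c_\Gamma|w|\le2\sigma'+c_\Gamma|w|/2,$$
so $|w|\le4\sigma'/c_\Gamma$.

*Step 3: the tree is stable on a larger ball.* For any cube $I'$ of level $i'$ and any child $J'$, adding $w$ changes $M(I')-M(J')$ by at most $|w|\operatorname{diam}_dI'\le2\sqrt m\,|w|\lambda_{i'}$. If $|w|\le\sigma/(8\sqrt m)$ and $\sigma'\le\sigma/4$, it follows that
$$\mathcal T_Z(\sigma')\subset\mathcal T_{Z+w}(\sigma/2)\subset\mathcal T_Z(\sigma).$$

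*Step 4: comparison.* Let $E$ be the event that $|\mathcal T(\sigma)|\le P$, that $I\in\mathcal T(\sigma')$, and that the chosen cubes form a $(k,\sigma')$-tie. Let
$$E_I=\{I\in\mathcal T(\sigma/2),\ |\mathcal T(\sigma/2)|\le P\}.$$
Given $f_\perp$, suppose $E$ holds for some value $Z_0$. By Step 2, it can hold only in $B(Z_0,4\sigma'/c_\Gamma)$. By Step 3, $E_I$ holds throughout $B(Z_0,\sigma/(8\sqrt m))$. Fact 3 and integration over $f_\perp$ give
$$\mathbb P(E)\le C_\Gamma(\sigma'/\sigma)^k\,\mathbb P(E_I).$$
For each $I$ there are at most $C_\Gamma$ choices of the $J_j$. Finally, $\sum_I\mathbf 1_{E_I}\le P$. Summing proves the lemma. ∎

Few ties make the tree small, and by Lemma 2 a small tree has even fewer sharper ties. We now iterate this.

**Lemma 3.** *Under (2), $\mathcal G(1+\eta)$ has near-optimality exponent at most $C/\log^2\Gamma$.*

**Proof of Lemma 3.** Put $A=2(m+3)$ and $\sigma_l=\exp(-An2^{-l})$. Choose $l_0$ with $4^{l_0}\ge C_1\Gamma^m$. For $0\le l\le l_0$, let $\mathcal A_l$ be the event that no cube of $\mathcal T(\sigma_l)$ carries a $(4^l,\sigma_l)$-tie. The event $\mathcal A_{l_0}$ always holds.

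On $\mathcal A_l$, each cube of $\mathcal T(\sigma_l)$ retains at most $2^m4^l$ children. Otherwise $4^l+1$ retained children have grid coordinates of the same parities, and so are separated by at least their side length. Choosing in each a subcube that attains its maximum produces a tie.

Thus $|\mathcal T(\sigma_{l+1})|\le(n+1)(2^m4^{l+1})^n$ on $\mathcal A_{l+1}$. Lemma 2 yields
$$\mathbb P(\mathcal A_{l+1}\setminus\mathcal A_l)\le C_\Gamma(n+1)\exp\big(n[(m+2l+2)\log2-(m+3)2^l]\big)\le C_\Gamma(n+1)e^{-n}.$$
All the events $\mathcal A_l$ therefore hold outside a set of probability $C_\Gamma(n+1)e^{-n}$. Assume that they hold, and put $b=\lambda_n$.

*Coarse levels.* Let $i_1$ be the least $i\ge0$ with $b/\lambda_i>\sigma_0$, and let $x^*$ be a maximizer. Suppose that $y\in S_b$ satisfies
$$\Gamma^{-i-1}<|y-x^*|_\infty\le\Gamma^{-i}\quad\text{for some }i<i_1.$$
A cube of level $i$ containing $x^*$ belongs to $\mathcal T(\sigma_0)$. Cubes of level $i+\nu$ containing $x^*$ and $y$ give it a $(1,\sigma_0)$-tie, contrary to $\mathcal A_0$. Hence $S_b$ lies within $\ell_\infty$-distance $\Gamma^{-i_1}$ of $x^*$, and meets at most $4^m$ cubes of level $i_1$.

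*Fine levels.* For $i_1\le i<n$, let $l(i)$ be the least $l\in\{1,\dots,l_0\}$ with $b/\lambda_i\le\sigma_l$, or $l_0$ if there is none. A cube of level $i$ has at most $2^m4^{l(i)}$ children that meet $S_b$. This is trivial if $l(i)=l_0$. Otherwise such children and all their ancestors belong to $\mathcal T(\sigma_{l(i)})$, and $\mathcal A_{l(i)}$ applies.

If $l(i)=l$, then $\Gamma^{-\alpha(n-i)}>\sigma_{l-1}$. At most $An2^{1-l}/(\alpha\log\Gamma)$ levels $i<n$ have this property. The logarithm of the number of level-$n$ cubes meeting $S_b$ is consequently at most
$$m\log4+\frac{An}{\alpha\log\Gamma}\sum_{l\ge1}2^{1-l}\log(2^m4^l)\le C+\frac{C\log(1/b)}{\log^2\Gamma},$$
because $n=\log(1/b)/(\alpha\log\Gamma)$. Each such cube is covered by $C$ balls of $\rho$-radius $b$. The failure probabilities are summable in $n$, so (1) follows. ∎

### A.4 Near-optimal sets at arbitrary distortion

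In this subsection write $D=n+\theta$ with $n=\lfloor D\rfloor$.

**Lemma 4.** *Let $f$ be a centered Gaussian vector indexed by $T$, with $|T|\ge2$, and put $L=2\log|T|$. Let $0<a\le R$. Suppose that, for $r\ge a$, every subset of $d$-diameter at most $r$ has at most $A(r/a)^D$ elements. With near-optimal sets taken within $T$,*
$$\mathbb E\big[|S_a|\,\mathbf 1\{\operatorname{diam}_dS_{4a}\le R\}\big]\le1+C_D\Big(AL^{n+1}(R/a)^{n(1-\theta)}|T|^\theta\Big)^{1/(1+\theta)} .$$

**Proof of Lemma 4.** Represent the indices as Euclidean vectors, so that $f(t)=\langle g,t\rangle$ with $g\sim\gamma$. Put
$$E_t=\{g:t\in S_a(g),\ \operatorname{diam}S_{4a}(g)\le R\},\qquad p_t=\gamma(E_t).$$
We must bound $\sum p_t$. The indices with $p_t<1/|T|$ contribute at most one, and we omit them from all sums below. For the others define
$$v_t=\mathbb E[g\mid E_t],\qquad M_t=\{s\in T:|s-t|\le R,\ \langle v_t,t-s\rangle\le3La\}.$$

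Let $g\in E_t$ and $g'=g+v_t/L$. For every $s$, both $\langle g,s-t\rangle$ and $\langle v_t,s-t\rangle/L$ are at most $a$. Thus $t\in S_{2a}(g')$. If also $s\in S_{2a}(g')$, the two quantities sum to at least $-2a$, so each is at least $-3a$. This gives $s\in S_{4a}(g)$ and then $s\in M_t$. We have shown that $t\in S_{2a}(g')\subset M_t$. By Fact 4,
$$\sum_t\frac{p_t}{|M_t|}\le e^{3/2}\,\mathbb E\sum_t\frac{\mathbf 1\{t\in S_{2a}\}}{|S_{2a}|}\le e^{3/2}. \tag{4}$$

Fix $t$ and put $s_0=t$. For $1\le i\le n+1$, choose $s_i\in M_t$ at the greatest distance $\delta_i$ from the affine hull of $s_0,\dots,s_{i-1}$. The numbers $H_i=\max(1,\delta_i/a)$ are nonincreasing and at most $R/a$.

On $E_t$, the variables $a+\langle g,t-s_i\rangle$ are nonnegative and have conditional means at most $4La$. By Markov's inequality, they all lie in $[0,8(n+1)La]$ with conditional probability at least $1/2$. Under $\gamma$, the $i$-th of them has standard deviation $\delta_i$ given its predecessors. Therefore
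$$p_t\le\frac{C_DL^{n+1}}{H_1\cdots H_{n+1}} . \tag{5}$$

In the Gram–Schmidt coordinates of the vectors $s_i-t$, each point of $M_t-t$ has $i$-th coordinate at most $aH_i$ in absolute value for $i\le n$. Its remaining component has norm at most $aH_{n+1}$. So $M_t$ splits into at most $C_D\prod_{i\le n}(H_i/H_{n+1})$ sets of diameter at most $C_DaH_{n+1}$, and
$$|M_t|\le C_DA\,H_1\cdots H_nH_{n+1}^\theta . \tag{6}$$

By (5) and (6), $p_t^\theta|M_t|\le C_DAL^{n+1}(R/a)^{n(1-\theta)}$. By (4), $\sum p_t^{1+\theta}$ obeys the same bound with a larger constant. Hölder's inequality completes the proof. ∎

**Lemma 5.** *For every $z>z_*(D)$, the class $\mathcal G(\kappa)$ has near-optimality exponent at most $z$.*

**Proof of Lemma 5.** Fix a small $\tau>0$. For small $b$, let $T$ be a maximal $b$-separated set in $(\mathcal X,\rho)$. Put $a=b^{1-\tau}$ and $R=b^{1/2-\tau}$. Lemma 4 applies with $A=Cb^{-\tau D}$ and $|T|\le Cb^{-D}$. Since
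$$\frac{n(1-\theta)/2+\theta D}{1+\theta}=z_*(D),$$
its right side is at most $Cb^{-z_*(D)-\tau(D+1)}$.

By Fact 2, the diameter condition fails with probability at most $Ca/R^2=Cb^\tau$. By Fact 1, outside another event of probability at most $Cb^\tau$, the oscillation on each ball of radius $b$ around a point of $T$ is at most $a-b$. In that case $\mathcal N(b)\le|S_a|$, with $S_a$ taken within $T$. Markov's inequality now gives
$$\mathbb P\big(\mathcal N(b)>b^{-z_*(D)-\tau(D+2)}\big)\le Cb^\tau .$$
This is summable over dyadic $b$. ∎

### A.5 Hard processes

A **digit set** is specified by integers $q_1,\dots,q_K\ge2$, a real $Q\ge2\max q_i$, and a map $x:\Sigma^{\mathbb N}\to\mathcal X$, where $\Sigma=\prod_i\{0,\dots,q_i-1\}$. We require, for some constants $c_1,c_2>0$,
$$c_1Q^{-k}\le\rho(x(\omega),x(\omega'))\le c_2Q^{-k}$$
whenever $\omega$ and $\omega'$ first differ at position $k$. Let $\mathcal C$ be the compact image of $x$, and put
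$$\theta_i=\frac{\log q_i}{\log Q},\qquad u_i(\omega)=\sum_{k\ge1}\omega_{k,i}Q^{-k}.$$
A $\rho$-Lipschitz map $F$ from $\mathcal X$ to a finite-dimensional Euclidean space **flattens** $\mathcal C$ if $F(x(\omega))=\sum_iu_i(\omega)v_i$ for some fixed vectors $v_i$.

**Lemma 6.** *Suppose $F$ flattens $\mathcal C$. For every $\eta>0$ and $0<z<\sum_i\theta_i^2/(1+\theta_i)$, there is a $z$-hard centered continuous GP with*
$$|F(x)-F(y)|\le d(x,y)\le|F(x)-F(y)|+\eta\rho(x,y).$$

**Proof of Lemma 6.**

*Step 1: a function with a wide top.* For words $w\in\{0,\dots,q-1\}^\ell$ with $q\le Q/2$, the values $u(w)=\sum_kw_kQ^{-k}$ increase in lexicographic order. Let $\varphi_{q,\ell}$ be piecewise linear, with $\varphi_{q,\ell}(0)=0$ and slope $-1+2jq^{-\ell}$ between the $j$-th and $(j+1)$-th of these values. It is convex and 1-Lipschitz.

Given $y\in[-1,1]$, choose $j\in\{1,\dots,q^\ell\}$ with $-1+2(j-1)q^{-\ell}\le y\le-1+2jq^{-\ell}$. The $j$-th word maximizes
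$$w\mapsto y\,u(w)-\varphi_{q,\ell}(u(w)). \tag{7}$$
Consider the $q^{\ell-k}$ words that share its first $k$ digits. Their $u$-values differ by at most $Q^{-k}$, and the slopes between them differ from $y$ by at most $2q^{-k}$. All these words are therefore within $2(qQ)^{-k}$ of the maximum of (7).

*Step 2: the process.* Put $h_0=0$ and, for $j\geq 1$, $h_j=j!$ and $\ell_j=h_j-h_{j-1}$. Then $\ell_j/h_j\to1$. Let $\omega^j\in\Sigma^{\ell_j}$ be the block of digits in positions $h_{j-1}+1,\dots,h_j$, with coordinate words $\omega^j_i$. Define
$$V(x(\omega))=\sum_jQ^{-h_{j-1}}\sum_i\varphi_{q_i,\ell_j}\big(u(\omega_i^j)\big).$$
Changing digits from position $k$ onward changes $V$ by $O(Q^{-k})$, so $V$ is $\rho$-Lipschitz on $\mathcal C$. Extend it to $\mathcal X$ with Lipschitz constant $L_V$, and put $W=V+(L_V+1)\rho(\cdot,\mathcal C)$. If $\pi x$ is a measurably chosen nearest point of $\mathcal C$, then
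$$W(x)-W(\pi x)\ge\rho(x,\pi x). \tag{8}$$

For $w\in\Sigma^{\ell_j}$ let $\mathcal C_{j,w}=\{x(\omega):\omega^j=w\}$, and set
$$\chi_{j,w}(x)=h_j^{-2}\Big(\tfrac12c_1Q^{-h_j}-\rho(x,\mathcal C_{j,w})\Big)_+ .$$
For fixed $j$ and $x$, this can be nonzero only for $w=w_j(x)$, the $j$-th block of $\pi x$.

With independent standard normals $\zeta_{j,w}$, put $Y=\sum_{j,w}\zeta_{j,w}\chi_{j,w}$. Its Lipschitz constant is at most
$$\Lambda=2\sum_jh_j^{-2}\max_w|\zeta_{j,w}|.$$
The maximum has $L^2$-norm $O(\sqrt{h_j})$. Hence $\mathbb E\Lambda^2<\infty$, and the series for $Y$ converges uniformly almost surely.

Take a further independent standard Gaussian vector $g$ and scalar $\xi$, and define
$$f=\langle g,F\rangle+\tau(Y-\xi W).$$
For sufficiently small $\tau>0$, its canonical metric satisfies the required bounds.

*Step 3: reduction to one block.* Let $L_F$ bound the Lipschitz constant of $F$ and all $|v_i|$. For a large constant $H$, the event
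$$\mathcal E=\{L_F|g|+\tau\Lambda\le\tau\xi\le H\}$$
has some positive probability $2p$. On $\mathcal E$, inequality (8) gives $f(x)\le f(\pi x)$, and $y_i=\langle g,v_i\rangle/(\tau\xi)$ lies in $[-1,1]$.

On $\mathcal C$ we have $f(x(\omega))=\sum_jQ^{-h_{j-1}}f_j(\omega^j)$, where
$$f_j(w)=\tau\xi\sum_i\big[y_iu(w_i)-\varphi_{q_i,\ell_j}(u(w_i))\big]+a_j\zeta_{j,w},\qquad a_j=\frac{\tau c_1Q^{-\ell_j}}{2h_j^2}.$$
The blocks can be maximized separately. Thus, on $\mathcal E$,
$$f^*-f(x)\ge Q^{-h_{j-1}}\big(\max f_j-f_j(w_j(x))\big). \tag{9}$$

*Step 4: searching the top.* Fix $0<s<\min\theta_i$. For large $j$, apply Step 1 in coordinate $i$ with $k_i=\lceil(1+s)\ell_j/(1+\theta_i)\rceil$. This gives a set $\mathcal W$ of
$$P=\prod_iq_i^{\ell_j-k_i}=Q^{(z_s+o(1))\ell_j}\ \text{ words},\qquad z_s=\sum_i\frac{\theta_i(\theta_i-s)}{1+\theta_i}.$$
The set depends only on $(g,\xi)$. If some $|y_i|>1$, let it be any fixed set of $P$ words. On $\mathcal E$, the first term of $f_j$ is within $2KHQ^{-(1+s)\ell_j}=o(a_j)$ of its maximum throughout $\mathcal W$.

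Let $N=\lfloor P^{1-s}\rfloor$. Give the algorithm $g$, $\xi$ and all $\zeta_{j',w}$ with $j'\ne j$. When it queries $x$, reveal $\zeta_{j,w_j(x)}$, which then determines $f(x)$. Each newly revealed variable is standard normal given the past.

Put $t=\sqrt{(2-s)\log P}$. The probability that a value revealed by the $N$ queries exceeds $t-2$ is at most $Ne^{-(t-2)^2/2}=o(1)$. The probability that $\max_{w\in\mathcal W}\zeta_{j,w}\le t$ is at most $\exp(-P^{s/2-o(1)})=o(1)$. Both bounds are uniform over algorithms. By (9), with probability at least $2p-o(1)$,
$$r_N\ge Q^{-h_{j-1}}a_j=Q^{-(1+o(1))\ell_j}.$$
Choose $s$ so small that $(1-s)z_s>z$. The right side then exceeds $N^{-1/z}$ for all large $j$. ∎

### A.6 Flattening a Cantor set

**Lemma 7.** *Let $\alpha<1$ and $a=\min(\alpha,1-\alpha)$, and let $B$ be a sufficiently large perfect square. The digit set with $K=1$, $q_1=2$, $Q=B^\alpha$ and $x(\omega)=(\sum_k\omega_kB^{-k},0,\dots,0)$ is flattened by a map $F$ satisfying*
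$$\rho(x,y)\le|F(x)-F(y)|\le\big(1+C_{m,\alpha}B^{-a/4}\big)\rho(x,y).$$

**Proof of Lemma 7.** We first work on $\mathbb R$. Put $e(t)=e^{2\pi it}$, $\mu=B^{-1/2}$ and
$$\psi(t)=t-\min\{\operatorname{dist}(t,B^{-1}\mathbb Z),\,2B^{-2}\}.$$
The function $\psi$ is 2-Lipschitz, and it equals $j/B$ on $[j/B,\,j/B+2B^{-2}]$ for each integer $j$. Define $\Phi=(\Phi_n)$, indexed by the integers $B^{1/2}\le n<B^{3/2}$, by the absolutely convergent series
$$\Phi_n(t)=n^{-1/2}\sum_{k\in\mathbb Z}(nB^k)^{-\alpha}\big[e(n\psi(B^kt))-1\big].$$

*Flattening.* Let $t=\sum_j\omega_jB^{-j}$ with $\omega_j\in\{0,1\}$. Then $\psi(B^kt)=0$ for $k<0$, and $\psi(B^kt)\equiv\omega_{k+1}/B\pmod1$ for $k\ge0$. Hence
$$\Phi_n(t)=u_1(\omega)\cdot Qn^{-1/2-\alpha}\big(e(n/B)-1\big).$$

*Distortion.* Let $r=|t-t'|>0$, $s_{n,k}=nB^kr$ and $G(s)=s^{-2\alpha}|e(s)-1|^2$.

The function $y\mapsto e(n\psi(y))-e(ny)$ is bounded by $4\pi\mu$ and is $6\pi n$-Lipschitz. Replacing $\psi$ by the identity therefore changes $\Phi_n(t)-\Phi_n(t')$ by at most
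$$Cn^{-1/2}r^\alpha\sum_ks_{n,k}^{-\alpha}\min(s_{n,k},\mu)\le Cn^{-1/2}r^\alpha\mu^{1-\alpha}.$$

After this replacement, the $k$-th term of the increment has modulus $n^{-1/2}r^\alpha G(s_{n,k})^{1/2}$. Exactly one $k$ has $s_{n,k}\in[\mu,1/\mu)$. Since $G(s)^{1/2}\le2\pi\min(s^{1-\alpha},s^{-\alpha})$, the other values of $G^{1/2}$ sum to $O(\mu^a)$. Taking the Euclidean norm over $n$ gives
$$\frac{|\Phi(t)-\Phi(t')|}{r^\alpha}=\Big(\sum_{n,k}\frac{G(s_{n,k})}n\Big)^{1/2}+O\big(\mu^a\sqrt{\log B}\big). \tag{10}$$

The points $\log s_{n,k}$ divide $\mathbb R$ into intervals of lengths $\log(1+1/n)=n^{-1}(1+O(\mu))$, each at most $\mu$. On such an interval, at $s=e^y$, the oscillation of $G(e^y)$ is at most

- $C\mu s^{2-2\alpha}$ if $s\le1$;
- $Cs^{-2\alpha}\min(1,s\mu)\le C\mu^\alpha s^{-\alpha}$ if $s\ge1$.

The double sum in (10) is thus $I_\alpha+O(\mu^\alpha)$, where $I_\alpha=\int_0^\infty G(s)\,ds/s\in(0,\infty)$. So (10) equals $I_\alpha^{1/2}(1+O(B^{-a/4}))$, uniformly in $t,t'$.

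*Higher dimension.* The spherical average of $|\langle x,v\rangle|^{2\alpha}$ is a constant multiple of $|x|^{2\alpha}$. Approximate it, uniformly over $|x|=1$, by a finite Riemann sum whose nodes have nonzero first coordinate. Rescaling the nodes gives vectors $v$ with first coordinate $1$ and weights $w_v>0$ such that
$$\sum_vw_v|\langle x,v\rangle|^{2\alpha}=(1+O(1/B))\,|x|^{2\alpha}\quad\text{for all }x.$$
On $\mathcal C$, every $\langle x,v\rangle$ equals the first coordinate of $x$. A suitable constant multiple of $(\sqrt{w_v}\,\Phi(\langle x,v\rangle))_v$ is therefore the required map. ∎

**Lemma 8.** *For every $z<z_*(D)$ there is a digit set with $\sum_i\theta_i^2/(1+\theta_i)>z$ that is flattened by a $\rho$-bi-Lipschitz map. If $\alpha=1$, the map can be the identity.*

**Proof of Lemma 8.** Let $B$ be a large even integer and $Q=B^\alpha$. If $\alpha=1$, take $K=m$, $q_i=B/2$ and $x(\omega)=2(u_i(\omega))_i$. The identity flattens this set, and each $\theta_i\to1$ as $B\to\infty$.

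If $\alpha<1$, take $K=\lceil D\rceil$ and
$$q_i=\lfloor2^{-m}Q^{\vartheta_i}\rfloor,\qquad(\vartheta_1,\dots,\vartheta_K)=(1,\dots,1,D-K+1).$$
As $B\to\infty$ we have $\theta_i\to\vartheta_i$, so $\sum_i\theta_i^2/(1+\theta_i)\to z_*(D)$. Since $|\Sigma|\le(B/2)^m$, there is an injection $\iota:\Sigma\to\{0,2,\dots,B-2\}^m$. Put $x(\omega)=\sum_k\iota(\omega_k)B^{-k}$. A first difference at position $k$ gives a Euclidean distance between $B^{-k}$ and $\sqrt m\,B^{1-k}$, so this is a digit set.

Because $Q\ge2q_i$, the map $u:x(\omega)\mapsto(u_i(\omega))_i$ is $\rho$-bi-Lipschitz on $\mathcal C$. Let $E$ be any finite-dimensional bi-Lipschitz embedding of $(\mathcal X,\rho)$, such as one from Lemma 7. Using Fact 6 in each coordinate, extend $u$ to a Lipschitz map $U$ on $\mathcal X$, and extend $E\circ u^{-1}$ to a Lipschitz map $\Psi$ on $\mathbb R^K$. Set
$$F=(U,\ E-\Psi\circ U).$$
This map is Lipschitz and equals $(u,0)$ on $\mathcal C$. It is bi-Lipschitz because $E$ is a Lipschitz function of $F$. ∎

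### A.7 Proofs of the propositions

**Proof of Proposition 1.** For small $\eta$, take $\Gamma=\lfloor(c_0/\eta)^{1/(m+2)}\rfloor$. Lemmas 3 and 1 give the upper bound. For the remaining $\eta\le1/2$, use the trivial near-optimality exponent $D$ and enlarge $C$.

For the lower bound, take the least admissible $B$ in Lemma 7 with $C_{m,\alpha}B^{-a/4}\le\eta/2$. Then $\log B\le C\log(1/\eta)$, so
$$\theta_1=\frac{\log2}{\alpha\log B}\ge\frac c{\log(1/\eta)} .$$
Lemma 6, applied with $\eta/2$, gives a $z$-hard process in $\mathcal G(1+\eta)$ for every $0<z<\theta_1^2/2$. ∎

**Proof of Proposition 2.** Lemmas 5 and 1 give the upper bound. For $0<z<z_*(D)$, rescale the map of Lemma 8 so that $|F(x)-F(y)|\ge\rho(x,y)$. Lemma 6 then gives a $z$-hard process in some $\mathcal G(\kappa)$, and hence in all larger classes. If $\alpha=1$, the map is the identity, so every $\kappa>1$ is possible. ∎

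**Proof of Proposition 3.** Both upper bounds were obtained from bounds on the near-optimality exponent, so the cumulative estimate of Lemma 1 applies. ∎
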